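# THE MAXIMUM PRINCIPLE FOR CONTROLS WITH PRESCRIBED SPECTRUM

Claude

*Autonomous unpublished manuscript*

Chang [1] extended the maximum principle of Pontryagin [2] to problems with several merit criteria, bounded state variables, and controls confined to a special class of functions. His conclusion is a first order inequality for the variations which the class happens to admit. This paper determines how far it can be raised to a true maximum when the class consists of the bounded controls whose Fourier spectrum lies in a given symmetric set $\Lambda$ of integers. The time interval is fixed. The results are the following.

1. Without an amplitude constraint, the integral of the Hamiltonian is maximized in every problem, with any number of inputs, if and only if each finite subset of $\Lambda$ has a nonzero translate in $\Lambda$.
2. Without an amplitude constraint, the pointwise principle (with a multiplier for the forbidden frequencies) holds in every problem continuously differentiable in the control if and only if $\Lambda$ contains arbitrarily long runs of consecutive integers.
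3. For closed convex amplitude constraints, the condition in 1 is still necessary for the integral principle. Either a two-step form of it or the condition in 2 is sufficient.

Necessity is shown by explicit linear-quadratic examples. Sufficiency holds even for classes which admit no needle variation.

The closest earlier work is that of Paruchuri and Chatterjee [3], extended to nonsmooth systems in [4]. They treat frequency constraints in discrete time and add to the Hamiltonian a term linear in the control. They obtain a first order inequality in general, and a maximum for control-affine systems with convex data. In continuous time, finitely many forbidden frequencies are ordinary isoperimetric constraints, covered by [2]. Here the forbidden set is arbitrary, and neither the dynamics nor the criteria need be convex. The passage from relaxed controls to multipliers follows Gamkrelidze [5] and Warga [6]. The relaxed controls are produced inside $\Lambda$ with the aid of a product used by Salem and Zygmund [7] and an iteration of Nazarov and Olevskii [8], developed further in [9].

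**Recurrence and thickness.** Let $T=[0,1]$. For an integrable scalar or vector function $u$, write

$$[u]_k=\int_0^1u(t)e^{-2\pi\mathrm ikt}\,dt,\qquad \operatorname{spec}u=\{k:[u]_k\ne0\}.$$

Throughout, $\Lambda$ is a nonempty set of integers with $\Lambda=-\Lambda$. For a closed set $U\subset R^m$, the class $C(\Lambda,U)$ consists of the bounded measurable $u:T\to U$ with $\operatorname{spec}u\subset\Lambda$. The set $\Lambda$ is called

- *recurrent* if for each finite $F\subset\Lambda$ there is $k\ne0$ with $F+k\subset\Lambda$;
- *doubly recurrent* if $k\neq0$ can always be chosen so that both $F+k$ and $F+2k$ lie in $\Lambda$;
- *thick* if it contains arbitrarily long runs of consecutive integers.

Each of the last two properties implies the first.

LEMMA 1. *Let $\Lambda$ be recurrent and $q=1$, or doubly recurrent and $q=2$. Given a finite $F\subset\Lambda$ and positive integers $d,K$, there is an integer vector $k=(k_1,\dots,k_d)$ with $k_1>K$ and $k_{j+1}>Kk_j$ such that*

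$$F+l\cdot k\subset\Lambda\qquad\text{for all }l\in\{-q,\dots,q\}^d.\tag{1}$$

*Proof.* Let $R(F)$ be the set of integers $k\ge1$ such that $F+jk\subset\Lambda$ for $|j|\le q$. The hypothesis, applied to $F\cup(-F)$, and the symmetry of $\Lambda$ show that $R(F)$ is nonempty.

Suppose that $R(F)$ is finite. Its nonempty subsets $R(F')$, where $F\subset F'\subset\Lambda$ and $F'$ is finite, are closed under intersection. They therefore have a common element $k$. Then $\Lambda\pm k\subset\Lambda$, and all positive multiples of $k$ belong to $R(F)$, a contradiction.

Thus every $R(F)$ is infinite. Starting from $F_0=F$, choose a sufficiently large $k_j\in R(F_{j-1})$ and put $F_j=F_{j-1}+\{-q,\dots,q\}k_j$. ∎

**The control problem.** The state $x\in R^n$ and the merit vector $y\in R^N$ satisfy

$$\dot x=f(x,u,t),\quad x(0)=x^0;\qquad \dot y=g(x,u,t),\quad y(0)=0.\tag{2}$$

Put $z=(x,y)$ and $h=(f,g)$. It is assumed that $h$ and $h_x$ are continuous on $R^n\times R^m\times T$, and that $h_x$ is bounded when $u$ stays in a bounded set. A control $u\in C(\Lambda,U)$ is *allowed* if

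$$E(x(1))=0,\qquad G(x(t))\le0\quad\text{on }T,\tag{3}$$

where $E:R^n\to R^s$ and $G:R^n\to R$ are continuously differentiable. Either constraint may be absent ($s=0$ or $G\equiv-1$). As in [1], an allowed control $\hat u$ with path $\hat z$ is *noninferior* if no allowed control gives $y(1)\le\hat y(1)$ componentwise and $y(1)\ne\hat y(1)$.

A *multiplier* for $\hat u$ is a nonzero triple $(c,a,\zeta)$. Here $c\in R^N$ has nonnegative components, $a\in R^s$, and $\zeta$ is a finite nonnegative measure carried by $\{t:G(\hat x(t))=0\}$. It determines

$$\psi(t)=-E_x^{\mathsf T}a+\int_t^1(f_x^{\mathsf T}\psi-g_x^{\mathsf T}c)\,d\tau-\int_{(t,1]}G_x^{\mathsf T}\,d\zeta,\tag{4}$$

$$H(u,t)=\psi(t)\cdot f(\hat x(t),u,t)-c\cdot g(\hat x(t),u,t).\tag{5}$$

Derivatives without arguments are evaluated along $\hat x,\hat u$.

The *integral principle* holds for $\hat u$ if some multiplier gives

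$$\int_0^1H(u(t),t)\,dt\le\int_0^1H(\hat u(t),t)\,dt\qquad\text{for all }u\in C(\Lambda,U).\tag{6}$$

The *pointwise principle* holds if there are a multiplier and a bounded measurable $p:T\to R^m$, with $[p]_k=0$ for all $k\in\Lambda$, such that

$$H(\hat u(t),t)-p(t)\cdot\hat u(t)=\max_{u\in U}\,[H(u,t)-p(t)\cdot u]\quad\text{for almost all }t.\tag{7}$$

By Parseval's identity, (7) implies (6).

**Switching within a prescribed spectrum.** A *relaxed control* is a measurable family $\mu_t$ of probability measures carried by one compact subset of $R^m$. Its path solves $\dot z=\int h(x,u,t)\,\mu_t(du)$ with the initial values in (2). Convergence $\mu^\nu\to\mu$ means that the measures are carried by a common compact set and that

$$\int_0^1\!\!\int\Psi(t,u)\,\mu^\nu_t(du)\,dt\to\int_0^1\!\!\int\Psi(t,u)\,\mu_t(du)\,dt$$

for every continuous $\Psi$. The paths then converge uniformly. Indeed, if $x$ is the state path of $\mu$, the functions

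$$\int_0^t\!\!\int h(x(\tau),u,\tau)\,(\mu^\nu_\tau-\mu_\tau)(du)\,d\tau$$

tend to zero pointwise and have a common Lipschitz constant. Hence they tend to zero uniformly, and Gronwall's inequality applies.

Let $\Theta$ be the simplex of probability vectors $\theta=(\theta_0,\dots,\theta_r)$, $r\ge1$, with vertices $\mathbf e_0,\dots,\mathbf e_r$. A *family of paths* is a map $\theta\mapsto z_\theta$ on $\Theta$, continuous in the uniform norm. It is *realizable* if it is a limit, uniform in $\theta$ and $t$, of families of paths of controls in $C(\Lambda,U)$. The constraints (3) play no part in this definition. A uniform limit of realizable families is realizable.

LEMMA 2. *Let $v_0,\dots,v_r$ be trigonometric polynomials with values in $R^m$, and let $b_\theta\in C(\Lambda,R^m)$ be affine in $\theta$. Consider the relaxed control which at time $t$ takes the value*

$$b_\theta(t)+v_i(t)-\sum_j\theta_jv_j(t)\quad\text{with probability }\theta_i.\tag{8}$$

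*Its family of paths is realizable in each of the following cases:*

(a) *$\Lambda$ is recurrent, $U=R^m$, and $\operatorname{spec}v_i\subset\Lambda$ for all $i$;*

(b) *$\Lambda$ is thick and $U=R^m$;*

(c) *$\Lambda$ is doubly recurrent or thick, $U$ is convex, $v_i\in C(\Lambda,U)$ for all $i$, and $b_\theta=\sum\theta_iv_i$.*

*Proof.* For $\chi\in R^{r+1}$, put

$$u(\theta,t,\chi)=b_\theta(t)+\sum_i(\chi_i-\theta_i)v_i(t).\tag{9}$$

In case (c) this equals $\sum\chi_iv_i(t)$, which lies in $U$ if $\chi\in\Theta$.

Let $\pi_\theta$ be probability laws on one compact subset of $R^{r+1}$, weakly continuous in $\theta$. Giving $\chi$ the law $\pi_\theta$ turns (9) into a relaxed control. Call $\pi$ *good* if the resulting family of paths is realizable. It is to be shown that $\pi^*_\theta=\sum\theta_i\delta_{\mathbf e_i}$ is good.

The following rule will be used three times. Suppose that the $\pi^\nu$ are good and are carried by a common compact set, and that $\pi^\nu_{\theta^\nu}\to\pi_\theta$ whenever $\theta^\nu\to\theta$. Then $\pi$ is good. For the corresponding relaxed controls converge by dominated convergence, so their paths converge, and this convergence is uniform in $\theta$ because $\Theta$ is compact.

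*Step 1. Substitution of frequencies.* Let $\varphi_1,\varphi_2,\dots$ be independent angles, uniform on $[0,2\pi)$. Let $\chi(\theta,\varphi)$ be a real vector trigonometric polynomial in $\varphi=(\varphi_1,\dots,\varphi_d)$, with a fixed finite set of frequencies and coefficients continuous in $\theta$. Suppose that for every $K$ there is an integer vector $k$, with $k_1>K$ and $k_{j+1}>Kk_j$, such that

$$t\mapsto u(\theta,t,\chi(\theta,2\pi kt))\quad\text{belongs to }C(\Lambda,U)\text{ for every }\theta.\tag{10}$$

Then the law of $\chi$ is good.

To see this, let $\Psi$ be continuous. The function $\Psi(t,u(\theta,t,\chi(\theta,\varphi)))$ is bounded, measurable in $t$, and continuous in $\varphi$ uniformly with respect to $t$. It is thus a uniform limit of trigonometric polynomials in $\varphi$ with bounded measurable coefficients. As $K\to\infty$, one has $|l\cdot k|\to\infty$ for every nonzero integer vector $l$. By the Riemann–Lebesgue lemma, the controls (10) converge to the relaxed control defined by the law of $\chi$. The same is true along $\theta^K\to\theta$, since (10) is continuous in $\theta$ uniformly in $t$ and $k$. The paths therefore converge uniformly in $\theta$.

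*Step 2. Thick sets.* Run through the pairs $i<j$ cyclically. Put $\chi^0=\theta$, and if $(i,j)$ is the pair used at step $d$, put

$$\chi^d=\chi^{d-1}+\chi_i^{d-1}\chi_j^{d-1}\cos\varphi_d\;(\mathbf e_i-\mathbf e_j).\tag{11}$$

This is a vector form of the iteration in [8]. The values of $\chi^d$ lie in $\Theta$, and its mean is $\theta$. Every frequency $l$ of $\chi^d-\theta$ has last nonzero entry $\pm1$.

Let $F=\bigcup\operatorname{spec}v_i$. Once $k_1,\dots,k_{j-1}$ are chosen, let $M$ bound $|\lambda+l_1k_1+\dots+l_{j-1}k_{j-1}|$ for all $\lambda\in F$ and all these $l$. By thickness and symmetry there are arbitrarily large $k_j$ such that all integers within $M$ of $\pm k_j$ belong to $\Lambda$. This choice gives (10), so the law of $\chi^d$ is good.

The increments in (11) are orthogonal and $\chi^d$ is bounded. Hence $\chi^d$ converges in mean square, and the increments tend to zero. The limit satisfies $\chi_i\chi_j=0$ for every pair, so it is almost surely a vertex. Thus the mean of $|\chi^d|^2$ increases to 1, uniformly in $\theta$ by Dini's theorem.

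If $\theta^d\to\theta$, any limit law of $\chi^d(\theta^d,\cdot)$ is consequently carried by the vertices and has mean $\theta$. It equals $\pi_\theta^*$. The rule proves (b) and the thick case of (c).

*Step 3. Recurrent sets.* Now only polynomials of degree one or two in each angle are available. They can nevertheless imitate every harmonic of a single auxiliary angle. Put

$$S_d=d^{-1/2}\sum_{j=1}^d\cos\varphi_j,\qquad Q_d=d^{-1}\sum_{j=1}^d\cos^2\varphi_j.$$

As $d\to\infty$, $S_d$ converges in law to a normal variable $S$ of mean 0 and variance $\frac12$, and $Q_d\to\frac12$ in probability. For an integer $l$, let $w_j=ld^{-1/2}\cos\varphi_j$ and define

$$P^{(1)}_l=e^{-l^2/4}\prod_{j=1}^d(1+\mathrm iw_j),\qquad P^{(2)}_l=\prod_{j=1}^d\left(1+\mathrm iw_j-\tfrac12w_j^2\right).\tag{12}$$

The polynomial $P_l^{(q)}$ has degree at most $q$ in each angle. Also $P^{(q)}_0=1$, and $P^{(q)}_{-l}$ is the conjugate of $P^{(q)}_l$. Expansion of the logarithms gives, for fixed $l$ and uniformly in $\varphi$,

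$$\begin{aligned}P_l^{(1)}&=\exp\left[\mathrm ilS_d+\tfrac12l^2(Q_d-\tfrac12)+O(d^{-1/2})\right],\\ P_l^{(2)}&=\exp\left[\mathrm ilS_d+O(d^{-1/2})\right].\end{aligned}\tag{13}$$

Both are bounded independently of $d$. The difference $P_l^{(q)}-e^{\mathrm ilS_d}$ tends to zero in probability if $q=1$, and uniformly if $q=2$.

Let $\Phi(\theta,\sigma)=\sum_{|l|\le M}\gamma_l(\theta)e^{\mathrm il\sigma}$ take its values in $\Theta$ and have continuous coefficients. Put

$$\chi^d=\sum_{|l|\le M}\gamma_l(\theta)P_l^{(q)},$$

with $q=1$ in case (a) and $q=2$ in the doubly recurrent case of (c). This vector is real, and its components sum to 1. If $q=2$, then (13) gives $\chi_i^d\ge-\eta_d$ for positive constants $\eta_d\to0$. In that case replace $\chi_i^d$ by $(\chi_i^d+\eta_d)/(1+(r+1)\eta_d)$, so that $\chi^d\in\Theta$.

Lemma 1, with $F=\bigcup\operatorname{spec}v_i$, gives (10). Hence the law of $\chi^d$ is good. For fixed $\Phi$ the vectors $\chi^d$ are uniformly bounded, and $\chi^d-\Phi(\theta,S_d)\to0$ in probability, uniformly in $\theta$. By the rule, the law of $\Phi(\theta,S)$ is good.

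Finally, $S$ modulo $2\pi$ has a positive continuous density. Divide $[0,2\pi)$ into consecutive intervals having probabilities $\theta_0,\dots,\theta_r$ for this density. Their endpoints are continuous in $\theta$. Let $\Phi^M$ be the $M$th Fejér mean of the vector of their indicator functions. It has the properties required of $\Phi$. Since these indicator vectors form a compact set in $L^1$, their Fejér means converge in $L^1$ uniformly in $\theta$. A last application of the rule shows that $\pi^*$ is good. ∎

**Theorems on the two forms of the principle.**

THEOREM 1. *Every noninferior control of the problem (2), (3) satisfies the integral principle if either*

(a) *$\Lambda$ is recurrent and $U=R^m$, or*

(b) *$\Lambda$ is doubly recurrent or thick, and $U$ is closed and convex.*

The proof needs a multiplier rule of the classical kind [5], [6], which is included for completeness. For a bounded measurable $\beta:T\to R^{n+N}$, let $\Delta_\beta=(\Delta x,\Delta y)$ be the solution of

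$$\dot\Delta_\beta=h_x\,\Delta x+\beta,\qquad\Delta_\beta(0)=0.\tag{14}$$

LEMMA 3. *Let $\hat u$ be noninferior, and let $D$ be a nonempty set of such functions $\beta$. Suppose that for any $\beta_1,\dots,\beta_r\in D$ there is a realizable family satisfying, uniformly on $T$,*

$$z_\theta=\hat z+\sum_{i=1}^r\theta_i\Delta_{\beta_i}+o(\theta_1+\dots+\theta_r).\tag{15}$$

*Then there is one multiplier for which*

$$\int_0^1(\psi,-c)\cdot\beta\,dt\le0\qquad\text{for all }\beta\in D.\tag{16}$$

*Proof.* Let $V$ be the convex hull of 0 and the $\Delta_\beta$, $\beta\in D$. Put $A\Delta=E_x\Delta x(1)$. It will first be shown that some multiplier satisfies

$$c\cdot\Delta y(1)+a\cdot A\Delta+\int_TG_x\Delta x\,d\zeta\ge0\qquad\text{on }V.\tag{17}$$

If 0 is not interior to $A(V)$, a supporting plane gives (17) with $a\ne0$, $c=0$, $\zeta=0$. Suppose therefore that 0 is interior. By lifting the vertices of a simplex about 0, one obtains an affine map $\xi\mapsto\Delta^\xi$, with $A\Delta^\xi=\xi$, from a ball about 0 into the convex hull of finitely many elements of $V$.

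There is no $\Delta^*\in V$ such that

$$A\Delta^*=0,\qquad\Delta^*y(1)<0,\qquad G(\hat x)+G_x\Delta^*x<0\ \text{ on }T.\tag{18}$$

Suppose otherwise, and replace $\Delta^\xi$ by $(1-\eta)\Delta^*+\eta\Delta^{\xi/\eta}$ with $\eta>0$ small. On a closed ball $|\xi|\le\rho$, the new map satisfies $A\Delta^\xi=\xi$ and both inequalities in (18), with a uniform margin. It can be written as $\sum_{i=1}^r\theta_i(\xi)\Delta_{\beta_i}$, where the $\theta_i(\xi)$ are affine and nonnegative, with sum at most 1.

Use (15) with the weights $\epsilon\theta_i(\xi)$. Then, uniformly in $\xi$,

$$E(x(1))=\epsilon\xi+o(\epsilon),\qquad y(1)=\hat y(1)+\epsilon\Delta^\xi y(1)+o(\epsilon),$$

$$G(x)=(1-\epsilon)G(\hat x)+\epsilon[G(\hat x)+G_x\Delta^\xi x]+o(\epsilon).$$

For a fixed small $\epsilon$ and all $|\xi|\le\rho$, it follows that

$$|E(x(1))-\epsilon\xi|<\epsilon\rho,\qquad y(1)<\hat y(1),\qquad G(x)<0\ \text{ on }T.$$

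By compactness, these inequalities persist for a sufficiently close family of paths of controls in $C(\Lambda,U)$. For that family, $\xi\mapsto\xi-E(x(1))/\epsilon$ is a continuous map of the ball into itself. A fixed point, which exists by Brouwer's theorem, gives an allowed control with $y(1)<\hat y(1)$. This contradiction excludes (18).

Consider now the triples $(Y,A\Delta,Z)$, where $\Delta\in V$, $Y>\Delta y(1)$, and $Z$ is a continuous function exceeding $G(\hat x)+G_x\Delta x$ on $T$. They form a convex set which has interior points and does not contain 0. Separation and the Riesz representation theorem give $(c,a,\zeta)\ne0$ with

$$c\cdot Y+a\cdot A\Delta+\int_T Z\,d\zeta\ge0$$

on this set. Increasing $Y$ and $Z$ shows that $c\ge0$ and $\zeta\ge0$. Let $Y$ and $Z$ decrease to their lower bounds. The choice $\Delta=0$ gives $\int G(\hat x)\,d\zeta\ge0$, so $\zeta$ is carried by $\{G(\hat x)=0\}$. A general $\Delta$ then gives (17).

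Finally, multiply (4) by the derivative of $\Delta x$ and integrate. Fubini's theorem and (14) show that for $\Delta=\Delta_\beta$ the left side of (17) equals $-\int_0^1(\psi,-c)\cdot\beta\,dt$. ∎

*Proof of Theorem 1.* For bounded controls $u_1,\dots,u_r$, consider

$$\dot z=h(x,\hat u,t)+\sum_{i=1}^r\theta_i[h(x,u_i,t)-h(x,\hat u,t)].\tag{19}$$

By differentiable dependence on parameters, its solutions satisfy (15) with $\beta_i=h(\hat x,u_i,t)-h(\hat x,\hat u,t)$.

In case (a), let $u_i=\hat u+v_i$, where the $v_i$ are real trigonometric polynomials with spectrum in $\Lambda$. Lemma 2(a), with $v_0=0$ and $b_\theta=\hat u+\sum\theta_iv_i$, shows that the family (19) is realizable. Lemma 3 gives (6), with one multiplier, whenever $u-\hat u$ is such a polynomial. For any $u\in C(\Lambda,R^m)$, the Fejér means of $u-\hat u$ have spectrum in $\Lambda$, are uniformly bounded, and converge to $u-\hat u$ in measure. Thus (6) holds in general.

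In case (b), let $u_0=\hat u$ and let $u_1,\dots,u_r\in C(\Lambda,U)$ be arbitrary. Their Fejér means belong to $C(\Lambda,U)$, since $U$ is closed and convex. Apply Lemma 2(c) to these means and let their order tend to infinity. The resulting families converge uniformly to the family (19), which is therefore realizable. Lemma 3 gives (6). ∎

The next theorem shows that recurrence cannot be weakened.

THEOREM 2. *Let $\Lambda$ be nonrecurrent. There is a linear-quadratic problem with one state variable, fixed endpoints, one criterion, trigonometric polynomial coefficients, and a number $m$ of inputs depending on $\Lambda$, which has the following properties for every closed $U$ containing a neighborhood of 0. Each allowed control satisfies*

$$y(1)\ge\int_0^1|u|^2\,dt,\tag{20}$$

*and $\hat u=0$ is the unique optimal control. No multiplier satisfies (6).*

*Proof.* Choose a finite symmetric $F\subset\Lambda$ with no nonzero translate in $\Lambda$, and let $m$ be its number of elements. Identify $R^m$ isometrically with the real space of complex vectors $(u_\lambda)_{\lambda\in F}$ satisfying $u_{-\lambda}=\bar u_\lambda$. Let $\omega(t)$ be the unit vector with components

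$$\omega_\lambda(t)=m^{-1/2}e^{2\pi\mathrm i\lambda t}.$$

The problem is

$$\dot x=\omega\cdot u,\qquad x(0)=x(1)=0,\qquad g=(2m+1)|u|^2-(2m+2)(\omega\cdot u)^2.\tag{21}$$

Let $u$ be allowed, and write $u=\alpha\omega+w$ with $\alpha=\omega\cdot u$. The terminal condition says that $[\alpha]_0=0$. For each $k\ne0$ there is $\lambda=\lambda(k)\in F$ with $\lambda+k\notin\Lambda$. Hence

$$0=[u_\lambda]_{\lambda+k}=m^{-1/2}[\alpha]_k+[w_\lambda]_{\lambda+k}.$$

Different values of $k$ give different pairs $(\lambda,\lambda+k)$. Parseval's identity therefore yields

$$\int_0^1\alpha^2\,dt\le m\int_0^1|w|^2\,dt.$$

Since $g-|u|^2=2(m|w|^2-\alpha^2)$, this proves (20). The zero control has cost zero, so it is the unique optimum.

For any multiplier, $\zeta=0$, the function $\psi=-a$ is constant, and $(c,\psi)\ne0$. The control $\sigma\omega$ belongs to $C(\Lambda,U)$ for all small real $\sigma$, and (6) would require $\psi\sigma+c\sigma^2\le0$. As $c\ge0$, this forces $\psi=c=0$. ∎

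COROLLARY. *The integral principle holds for all noninferior controls in all problems (2), (3) with $U=R^m$, $m$ arbitrary, if and only if $\Lambda$ is recurrent.*

THEOREM 3. *If $\Lambda$ is thick, $U=R^m$, and $h_u$ exists and is continuous, then every noninferior control satisfies the pointwise principle. If $\Lambda$ is not thick, the pointwise principle fails at the unique optimal control of a linear-quadratic problem with one input and $U=R$.*

*Proof.* Let $\Lambda$ be thick. Split any real vector trigonometric polynomial as $v=v'+v''$, where $v'$ has spectrum in $\Lambda$ and $v''$ has spectrum outside $\Lambda$. Apply Lemma 2(b) with $v_0=0$ and $b_\theta=\hat u+\sum\theta_iv_i'$. The solutions of

$$\dot z=\sum_{i=0}^r\theta_i\,h\Big(x,\ \hat u+v_i-\sum_{j=1}^r\theta_jv_j'',\ t\Big)$$

form a realizable family. They satisfy (15) with

$$\beta_i=h(\hat x,\hat u+v_i,t)-h(\hat x,\hat u,t)-h_uv_i''.$$

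Take the multiplier given by Lemma 3, and put $p(t)=H_u(\hat u(t),t)$, which is bounded. For every $v$,

$$\int_0^1[H(\hat u+v,t)-H(\hat u,t)-p\cdot v'']\,dt\le0.\tag{22}$$

Replace $v$ by $\pm\epsilon v'$, divide by $\epsilon$, and let $\epsilon$ decrease to 0. The result is $\int p\cdot v'\,dt=0$. Thus $[p]_k=0$ on $\Lambda$, and $v''$ may be replaced by $v$ in (22).

In this form (22) extends, by Fejér means, to all bounded measurable $v$. Take $v=u-\hat u$ on an arbitrary measurable set and $v=0$ elsewhere, where $u$ is a rational point of $R^m$. It follows that

$$H(u,t)-H(\hat u(t),t)\le p(t)\cdot(u-\hat u(t))$$

almost everywhere. Continuity in $u$ gives (7).

Conversely, let the longest run in $\Lambda$ have $L$ elements. Choose $\kappa$ with $\cos(\pi/(L+1))<\kappa<1$, and consider, without the constraints (3),

$$\dot x=u,\qquad g=(\kappa-\cos2\pi t)\,u^2.\tag{23}$$

The matrix of order $L$ with entries $\frac12$ next to the diagonal and 0 elsewhere has largest eigenvalue $\cos(\pi/(L+1))$. Applied to each run of $\Lambda$, this gives Fejér's inequality in the form

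$$\int_0^1u^2\cos2\pi t\,dt\le\sum_k|[u]_k|\,|[u]_{k+1}|\le\cos\frac{\pi}{L+1}\int_0^1u^2\,dt.$$

Hence $\hat u=0$ is the unique optimal control. Every multiplier has $c>0$ and $\psi=0$. Wherever $\cos2\pi t>\kappa$, the function $H(u,t)-p(t)u$ is unbounded above, whatever $p$ may be. ∎

**Examples.** The conditions on $\Lambda$ depend on its arithmetic structure more than on its size.

*1. Periodic spectra.* Suppose that $\Lambda$ differs in finitely many elements from a periodic set $\Gamma$, possibly empty. If $\Lambda\subset\Gamma$, large multiples of the period show that $\Lambda$ is doubly recurrent.

Conversely, let $\Lambda$ be recurrent. By Lemma 1 there are $k_\nu\to\infty$ such that each $\lambda\in\Lambda$ has $\lambda+k_\nu\in\Lambda$ for large $\nu$. Along a subsequence the $k_\nu$ have a fixed residue $k$ modulo the period, and then $\Lambda+k\subset\Gamma$. It follows that $\Gamma+k\subset\Gamma$, with equality by counting residues. Thus $\Lambda\subset\Gamma$.

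For these spectra the answer is complete, amplitude constraints included: the integral principle holds in all problems with closed convex $U$ if and only if $\Lambda\subset\Gamma$. For instance, it holds for the harmonics $6j\pm1$, and also after $\pm5$ and $\pm7$ are removed. It is lost when $\pm3$ are added. The pointwise principle fails for all three sets.

*2. Density.* A set of upper density 1 is thick. No smaller density ensures even the integral principle. For $q\ge2$, the nonmultiples of $q$ together with 0 have density $1-1/q$, and by Example 1 they form a nonrecurrent set.

*3. Primes and squarefree numbers.* The primes and their negatives form a nonrecurrent set, because $\{\pm2,\pm3\}$ has no nonzero translate in it.

The squarefree integers are not thick, but they are doubly recurrent. Given a finite nonempty set $F$ of them, choose an integer $P\ge4|F|$, and let $Q$ be the product of the squares of the primes up to $P$. The numbers $\lambda+jQ\nu$, with $\lambda\in F$, $j=1,2$ and $1\le\nu\le X$, are divisible by none of these squares. A prime $p>P$ excludes at most $2|F|(X/p^2+1)$ values of $\nu$, and only primes of size $O(\sqrt X)$ matter. At most $X/2+O(\sqrt X)$ values are excluded, so some $k=Q\nu$ serves.

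*4. A class without needle variations.* Let $\Lambda$ consist of the integers $\lambda$ with $2^j\le|\lambda|\le2^j+j$ for some $j\ge1$. This set is thick, so Theorems 1 and 3 apply. Yet two controls of the class which agree on an interval agree almost everywhere. This uniqueness property is of a classical type [10], and follows from the convergence of $\sum_{\lambda\in\Lambda}1/|\lambda|$.

Indeed, let their difference $u$ vanish on an interval, and extend it periodically. Averaging $u(t+1/(4\lambda))$ and $u(t-1/(4\lambda))$ multiplies $[u]_k$ by $\cos(\pi k/(2\lambda))$. Perform this operation for all $\lambda\in\Lambda$ exceeding $M$. The results converge in $L^2$ to the trigonometric polynomial with coefficients

$$[u]_k\prod_{\lambda\in\Lambda,\ \lambda>M}\cos\frac{\pi k}{2\lambda},\qquad|k|\le M.$$

These products are positive. For large $M$ the sum of the shifts is small, so the polynomial vanishes on an interval and is zero. Hence $u=0$.

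The variations $\delta u$ in [1] are constant on finitely many intervals of length $O(\epsilon)$ and equal $\epsilon\xi(t)$ elsewhere. If such variations stay in the present class for all small $\epsilon$, the uniqueness property shows that $\delta u/\epsilon$ is independent of $\epsilon$. Thus $\delta u=\epsilon\xi$ almost everywhere. For this class the inequality in [1] expresses only stationarity, while Theorem 3 gives the full condition (7).

*5. Convexity of $U$ cannot be omitted from Theorem 1(b).* Let $\Lambda$ consist of the finite sums $\sum_{j\ge0}l_j10^j$ with integers $|l_j|\le2$. Large powers of 10 show that it is doubly recurrent. Let $U=\{-1,1\}$ and $u\in C(\Lambda,U)$.

Define a square integrable function $\tilde u$ on the infinite torus by giving it the coefficient $[u]_{\sum l_j10^j}$ at the frequency $(l_j)$, $|l_j|\le2$, and zero at other frequencies. Expansions with digits $|l_j|\le4$ are unique. The coefficients of $\tilde u^2$ are therefore the corresponding coefficients of $u^2=1$, and $\tilde u^2=1$. In any one variable, for almost all values of the others, $\tilde u$ is a trigonometric polynomial with square 1, hence a constant. Thus the class contains only $u\equiv1$ and $u\equiv-1$.

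For $\dot x=u$, $x(0)=0$, $g=xu$, without the constraints (3), both controls have cost $\frac12$. At $\hat u\equiv1$, equations (4) and (5) give $H=-cu$ with $c>0$, which violates (6).

Two questions are not settled here. The number of inputs in Theorem 2 depends on $\Lambda$, and no characterization is claimed for the integral principle with a fixed number of inputs. It is also left open whether recurrence alone suffices for every closed convex $U$. The proof does not show this, because the polynomials built from $P_l^{(1)}$ may leave $\Theta$ on a set of small measure.
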